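# How Far Can a Quantile Mixture Extrapolate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures of Pareto or extreme value quantile functions have been proposed as a way of extrapolating tails. We determine how far this extrapolation can go. We observe $n$ independent draws from such a mixture, with nonnegative location and an arbitrary nonnegative mixing measure on a known interval of nonnegative shape parameters. The interval has length $\Delta$. The target is the quantile of level $1-n^{-c}$, for fixed $c>0$.

If $\Delta<1/2$, uniformly consistent estimation in relative error is possible for $c<c^*$ and impossible for $c>c^*$, where

$$c^*=\frac{1}{1-E(\kappa)+(1-\kappa^2)K(\kappa)}>1,\qquad \kappa=1-2\Delta,$$

and $K,E$ are the complete elliptic integrals. If $\Delta\ge1/2$, the horizon is $c^*=1$. For every $c$, we find the exact polynomial order of the optimal relative length of a confidence interval. It is attained by a linear program with finite-sample coverage.

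We give two applications. With signed weights, no $c>1$ can be reached, however small $\Delta$ is. For *density* mixtures of Pareto laws with positive shapes, the horizon is given by the same formula, with $\Delta$ divided by the largest shape.

**Keywords:** quantile mixtures; extreme quantiles; minimax rates; honest inference; potential theory.

## 1 Introduction

Suppose that a random sample of size $n$ is drawn from the quantile function

$$Q(u)=m+\int_{[\underline\xi,\overline\xi]}Q_\xi(u)\,\mu(d\xi),\qquad u\in(0,1),\tag{1}$$

where $Q_\xi$ is the generalized Pareto, or generalized extreme value, quantile function with shape $\xi$, and $(m,\mu)$ is unknown. These are leading examples of the nonparametric quantile mixtures of Alvarez and Orestes (2023), who build on the finite mixtures of Karvanen (2006) and Gourieroux and Jasiak (2008). Alvarez and Orestes name tail extrapolation as a use of such models. Their theory, developed further in Alvarez and Orestes (2026), concerns sieve weights and linear functionals of them. We ask how much model (1) reveals about quantiles outside the range of the data.

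The classical theory of extreme quantiles does not settle this. It extrapolates with an estimated extreme value index (Weissman, 1978; de Haan and Ferreira, 2006), and its minimax bounds refer to classes in which the tail approaches a power law at a prescribed speed (Hall and Welsh, 1984; Novak, 2014). Model (1) prescribes no such speed. Indeed, an arbitrarily small atom at $\overline\xi$ can change the index, so the index cannot be estimated uniformly. Exceedance probabilities $n^{-c}$ with $c>1$ are studied by de Valk (2016), again under a limit condition on the tail.

We answer the question for $m\geq0$, $\mu\geq0$ and known $0\le\underline\xi<\overline\xi$. The answer depends only on $\Delta=\overline\xi-\underline\xi$. When $\Delta<1/2$, there are two explicit thresholds $c_*<1<c^*$ for the quantile of level $1-n^{-c}$:

- For $c\le c_*$, the minimax relative error is the usual rate $n^{(c-1)/2}$ of a sample quantile, up to logarithms.
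- For $c_*<c<c^*$, the error is polynomially smaller than this and tends to zero. This range includes levels far beyond the sample maximum.
- For $c>c^*$, every estimator is wrong by a power of $n$ in the worst case.

We compute the exponent in each regime. When $\Delta\ge1/2$, the middle regime disappears.

The problem reduces to continuing a Laplace transform in the direction in which it grows, from data whose noise also grows exponentially. Brown and Grabovsky (2024) show that continuation in this direction is impossible when the exponents are unrestricted, and they obtain a power law in the opposite direction. Demanet and Townsend (2019) and Batenkov et al. (2019) obtain optimal extrapolation rates for analytic and entire functions under an a priori bound. The use of weighted potential theory for nonuniform noise appears in the latter paper; see Saff and Totik (1997) for the general method. In our setting no a priori bound is given. Positivity supplies one, in terms of the unknown quantile itself. We solve the resulting extremal problem in closed form, on both sides of the horizon.

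**Overview** Section 2 sets up the model, and Section 3 describes the confidence intervals. Section 4 states the main results. Section 5 treats signed mixtures and density mixtures, and Section 6 concludes. Appendix A solves the extremal problem. Appendix B proves the statistical results.

## 2 Tail mixture models

Let $q_\xi(t)=(e^{\xi t}-1)/\xi$, with $q_0(t)=t$. Both families of interest have the form $Q_\xi=q_\xi\circ G^{-1}$ for a distribution function $G$.

**Example 1** (Pareto mixtures)**.** If $G(t)=1-e^{-t}$ on $[0,\infty)$, then $Q_\xi(u)=((1-u)^{-\xi}-1)/\xi$.

**Example 2** (Extreme value mixtures)**.** If $G(t)=\exp(-e^{-t})$ on $\mathbb R$, then $Q_\xi(u)=((-\log u)^{-\xi}-1)/\xi$.

These are Examples 2 and 3 of Alvarez and Orestes (2023), whose shape parameter is $-\xi$. From now on, $G$ is either of the two.

**Definition 1.** Fix $0\le\underline\xi<\overline\xi<\infty$, and put $\Delta=\overline\xi-\underline\xi$. The model $\mathcal Q$ consists of all functions (1) with $m\ge0$ and $\mu$ a nonzero finite nonnegative measure.

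**Assumption 1** (Sampling)**.** *The observations $X_1,\dots,X_n$ are independent, with common quantile function $Q\in\mathcal Q$.*

We identify $Q$ with the function $\phi(t)=m+\int q_\xi(t)\mu(d\xi)$ on $\mathbb R$. Thus $X_i=\phi(Z_i)$ with $Z_i\sim G$, and

$$\phi(0)\ge0,\qquad\phi'>0,\qquad0\le\phi''\le\overline\xi\,\phi'.\tag{2}$$

For fixed $c>0$, write

$$T=\log n,\qquad u_n=1-n^{-c}.$$

The target is $Q(u_n)=\phi(\tau)$, where $\tau=G^{-1}(u_n)=cT+o(1)$. It is positive for large $n$, so relative errors make sense.

The letter $C$ denotes constants that may change from line to line. They may depend on $c$, $\underline\xi$ and $\overline\xi$, but not on $n$ or $Q$. The same uniformity applies to $o(1)$ terms and to the phrase "for large $n$".

## 3 Proposed confidence intervals

We keep the mixtures that are compatible with a distribution-free band, and optimize over them. This is the quantile version of what Ignatiadis and Wager (2022) call $F$-localization.

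Let $\hat Q_n$ be the empirical quantile function, with $\hat Q_n(0)=\min_iX_i$. Put $w(t)=Te^{(t-T)/2}$ and, for $\varrho>0$,

$$\mathcal C_n(\varrho)=\Big\{Q\in\mathcal Q:\ \phi(t-\varrho w(t))\le\hat Q_n(G(t))\le\phi(t+\varrho w(t))\ \text{ for all }t\in[0,T]\Big\}.$$

Let $\hat Z_n(t)$ be the empirical quantile of $Z_1,\dots,Z_n$ at level $G(t)$, and define

$$D_n=\sup_{0\le t\le T}\frac{|\hat Z_n(t)-t|}{w(t)}.$$

The law of $D_n$ is known and can be simulated.

**Algorithm 1** (Confidence limits of level $1-\alpha$)

1. Let $\varrho$ be the $(1-\alpha)$-quantile of $D_n$.
2. Compute $\underline Q(u)=\inf\{Q(u):Q\in\mathcal C_n(\varrho)\}$ and $\overline Q(u)=\sup\{Q(u):Q\in\mathcal C_n(\varrho)\}$.
3. Report $[\underline Q(u),\overline Q(u)]$, with the geometric mean of its endpoints as point estimate.

Both problems in step 2 are linear programs in $(m,\mu)$. If $\mathcal C_n(\varrho)$ is empty, the model is rejected and the point estimate is arbitrary.

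**Proposition 1.** *Under Assumption 1, $\mathbb P[Q\in\mathcal C_n(\varrho)]=\mathbb P[D_n\le\varrho]$ for every $n\ge2$. The intervals of Algorithm 1 therefore cover all quantiles simultaneously with probability at least $1-\alpha$. Moreover, $D_n\to0$ in probability. In particular, for fixed $\alpha\in(0,1)$, the algorithm uses $\varrho\le1$ for large $n$.*

*Proof.* See Appendix B.1. □

## 4 The extrapolation horizon

### 4.1 The exponent

For $0<k<1$, let

$$K(k)=\int_0^{\pi/2}\frac{d\vartheta}{\sqrt{1-k^2\sin^2\vartheta}},\qquad E(k)=\int_0^{\pi/2}\sqrt{1-k^2\sin^2\vartheta}\,d\vartheta,$$

$$W_k(x)=\sqrt{\frac{k^2-x^2}{1-x^2}},\qquad B(k)=\int_0^kW_k(x)\,dx=E(k)-(1-k^2)K(k).$$

The function $B$ increases strictly from $0$ to $1$.

**Definition 2.** If $\Delta<1/2$, put $\kappa=1-2\Delta$ and

$$c_*=\frac1{1+K(\kappa)-E(\kappa)},\qquad c^*=\frac1{1-B(\kappa)}.$$

Define

$$\gamma(c)=\begin{cases}\dfrac{c-1}2,&c\le c_*,\\[8pt]\dfrac{c-1}2-\dfrac{c}{2(1-a)}\displaystyle\int_{\sqrt a}^{\kappa}W_\kappa(x)\Big(1+\frac a{x^2}\Big)dx,&c_*<c<c^*,\\[10pt]\dfrac c2\displaystyle\int_0^k\big(W_k(x)-\kappa\big)_+\,dx,&c\ge c^*,\end{cases}$$

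where $a$ in the second line and $k$ in the third are given by

$$a=\frac{1-c+cB(\kappa)}{1-c+cE(\kappa)},\qquad B(k)=1-\frac1c.\tag{3}$$

If $\Delta\ge1/2$, put $c_*=c^*=1$, with $\gamma(c)=(c-1)/2$ for $c\le1$ and $\gamma(c)=\Delta(c-1)$ for $c\ge1$.

For $\Delta<1/2$, the number $a$ decreases from $\kappa^2$ to $0$ as $c$ moves from $c_*$ to $c^*$. Lemma 1 in Appendix A implies that $\gamma(c)>-1/2$ and that $\gamma(c)$ has the sign of $c-c^*$.

### 4.2 Matching upper and lower bounds

**Proposition 2** (Upper bound)**.** *Fix $c>0$. For large $n$, every $\varrho\le1$, and every sample for which $\mathcal C_n(\varrho)$ is nonempty,*

$$\frac{\overline Q(u_n)}{\underline Q(u_n)}-1\le n^{\gamma(c)+o(1)}.$$

*If $c<c^*$, the right-hand side may be replaced by $C(\log n)^3n^{\gamma(c)}$.*

*Proof.* See Appendix B.2. □

**Proposition 3** (Lower bound)**.** *Fix $c>0$. For large $n$, there are $Q_{0,n},Q_{1,n}\in\mathcal Q$ such that the total variation distance between their $n$-sample laws tends to zero and*

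$$\frac{Q_{1,n}(u_n)}{Q_{0,n}(u_n)}-1\ge(\log n)^{-C}n^{\gamma(c)}.$$

*Hence any interval with coverage $1-\alpha$ throughout $\mathcal Q$ contains both values with probability at least $1-2\alpha-o(1)$ under $Q_{0,n}$.*

*Proof.* See Appendix B.3. □

To state the consequence for estimation, let $\varepsilon_n(c)$ be the infimum of all $\varepsilon$ for which some positive estimator $\tilde Q$ satisfies

$$\sup_{Q\in\mathcal Q}\mathbb P\big[\,|\log(\tilde Q/Q(u_n))|>\varepsilon\,\big]\le\frac14.$$

We call an estimator *uniformly consistent* if $\tilde Q/Q(u_n)\to1$ in probability, uniformly over the model.

**Corollary 1.** *Under Assumption 1, for fixed $c$ and large $n$,*

$$(\log n)^{-C}n^{\gamma(c)}\le\varepsilon_n(c)\le C(\log n)^3n^{\gamma(c)}\qquad\text{if }c<c^*,$$

$$\varepsilon_n(c)=\big(\tfrac12\gamma(c)+o(1)\big)\log n\qquad\text{if }c\ge c^*.$$

*A uniformly consistent estimator exists if $c<c^*$, and none exists if $c>c^*$.*

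*Proof.* For the upper bounds, take the geometric midpoint with $\varrho=1$ and apply Propositions 1 and 2. For the lower bounds, suppose that $2\varepsilon$ is less than the logarithm of the ratio in Proposition 3. No estimate is then within logarithmic distance $\varepsilon$ of both values. One of the two error probabilities is therefore at least $1/2-o(1)$. □

**Remark 1** (Numerical values)**.** The thresholds are approximately as follows.

| $\Delta$ | 0.05 | 0.10 | 0.25 | 0.40 | $\ge0.50$ |
|---|---|---|---|---|---|
| $c_*$ | 0.47 | 0.58 | 0.82 | 0.97 | 1 |
| $c^*$ | 3.82 | 2.26 | 1.25 | 1.03 | 1 |

The rates can be slow well inside the horizon. For $\Delta=1/4$, the exponent at level $1-1/n$ is $\gamma(1)\approx-0.03$.

**Remark 2** (The role of one half)**.** The relative sampling error in $\phi(t)$ is roughly $e^{t/2}/\sqrt n$. The heaviest component grows like $e^{\Delta t}$ relative to the lightest. If $\Delta\ge1/2$, it can stay below the noise throughout the sample and emerge immediately afterwards. If $\Delta<1/2$, a single hidden component cannot emerge before $c=1/(2\Delta)$. The table shows that the true horizon is shorter than this. The pairs in Proposition 3 exploit cancellation among a continuum of components.

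## 5 Theoretical applications

### 5.1 Signed mixtures

Alvarez and Orestes (2023) obtain their approximation results for these two families by allowing signed weights. The same flexibility rules out extrapolation.

**Proposition 4.** *Enlarge $\mathcal Q$ by allowing every finite signed $\mu$ for which (1) is a quantile function. Let $\Delta>0$ and $c>1$, and let $M_n$ be any sequence. Then the enlarged model contains $Q_{1,n}$ such that $Q_{1,n}(u_n)\ge M_nQ_{\underline\xi}(u_n)$ for large $n$, while the total variation distance between the $n$-sample laws of $Q_{1,n}$ and $Q_{\underline\xi}$ tends to zero.*

*Proof.* See Appendix B.4. □

### 5.2 Density mixtures

We can also compare quantile mixing with density mixing. Suppose that $\underline\xi>0$, and let $\mathcal D$ consist of the laws

$$\mathbb P[X>x]=\int_{[\underline\xi,\overline\xi]}x^{-1/\xi}\,\pi(d\xi),\qquad x\ge1,$$

with $\pi$ a probability measure. The components have quantile functions $1+\xi Q_\xi$, with $Q_\xi$ as in Example 1, so their quantile mixtures belong to $\mathcal Q$. Write $c^*(\Delta)$ for the horizon in Definition 2.

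**Proposition 5.** *For random samples from $\mathcal D$, the quantile of level $1-n^{-c}$ has a uniformly consistent estimator if $c<c^*(\Delta/\overline\xi)$. It has none if $c>c^*(\Delta/\overline\xi)$.*

*Proof.* See Appendix B.5. □

Thus, if $\Delta<1/2$ and all components have finite mean ($\overline\xi<1$), the quantile mixture model has a strictly longer horizon. For tail exponents $1/\xi$ between 2 and 4, its horizon is about $1.25$, whereas that of the density mixture model is exactly $1$.

## 6 Conclusion

Nonnegative Pareto and extreme value quantile mixtures, with shapes in a known interval of $[0,\infty)$, can be extrapolated polynomially far beyond a random sample exactly when that interval is shorter than one half. We have found the horizon and the minimax exponent at every fixed $c$.

We have not decided whether consistency is possible at $c=c^*$, and we have not treated negative shapes or dependent data. Our upper bound uses a band of order statistics. Whether a suitably weighted L-moment estimator attains the same exponent remains open.

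## References

Alvarez, L. A. F. and V. M. Orestes (2023). Quantile mixture models: Estimation and inference. Working paper.

Alvarez, L. A. F. and V. M. Orestes (2026). Quantile mixture models: Theory and applications. arXiv:2612.35512.

Batenkov, D., L. Demanet, and H. N. Mhaskar (2019). Stable soft extrapolation of entire functions. *Inverse Problems 35*. arXiv:1806.09749.

Brown, H. J. and Y. Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

de Haan, L. and A. Ferreira (2006). *Extreme Value Theory: An Introduction*. Springer.

de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. *Extremes 19*. arXiv:1307.6501.

Demanet, L. and A. Townsend (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics 19*. arXiv:1605.09601.

Gourieroux, C. and J. Jasiak (2008). Dynamic quantile models. *Journal of Econometrics 147*(1), 198–205.

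Hall, P. and A. H. Welsh (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics 12*, 1079–1084.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables* (3rd ed.). North-Holland.

Ignatiadis, N. and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association 117*(539), 1149–1166.

Karvanen, J. (2006). Estimation of quantile mixtures via L-moments and trimmed L-moments. *Computational Statistics & Data Analysis 51*(2), 947–959.

Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. *Bernoulli 20*(2), 979–989.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Saff, E. B. and V. Totik (1997). *Logarithmic Potentials with External Fields*. Springer.

Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association 73*, 812–815.

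# Appendices

## A An extremal problem for Laplace transforms

Let $\mathcal H$ be the cone of functions $h(t)=\int_{[0,\Delta]}e^{\theta t}\nu(d\theta)$, with $\nu$ finite and nonnegative. Its members are nondecreasing, and it is invariant under translations of $t$. Write $\gamma=\gamma(c)$ and

$$L(s)=\frac{1-c+s}2,\qquad\ell(s)=\Delta\min(\operatorname{Re}s,0).$$

The variable $s\approx c-t/T$ measures distance backwards from the target. On this scale, the noise level is $n^{-L(s)}$.

We use two standard results.

**Maximum principle** (Ransford, 1995, Theorem 3.6.9). Consider a plane domain whose boundary contains a segment. If a subharmonic function on it is bounded above and has upper limit at most $M$ at every finite boundary point, then it is at most $M$.

**Hörmander's estimate** (Hörmander, 1990, Theorem 4.4.2). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|\psi|^2e^{-\varphi}<\infty$, then $\bar\partial v=\psi$ has a solution with

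$$\int|v|^2e^{-\varphi}(1+|s|^2)^{-2}\le\int|\psi|^2e^{-\varphi}.$$

### A.1 The potential

**Lemma 1.** *Let $\Delta<1/2$ and $c\ge c_*$. There are $\beta\in[0,c)$ with $\beta>c-1$, a set $\Gamma=\{iy:|y|\ge y_0\}$, and a superharmonic function $U$ on $\mathbb C$ with the following properties.*

*(a) $|U(s)-U(s')|\le C|s-s'|^{1/2}$ whenever $|s-s'|\le1$.*

*(b) $0\le U-\ell\le C$, and $U(s)\le U(\operatorname{Re}s)$.*

*(c) On $(-\infty,c]$, $U$ is strictly increasing and $U\ge L$, with equality on $[\beta,c]$.*

*(d) $U$ vanishes on $\Gamma$ and is harmonic off $\Gamma\cup[\beta,c]$.*

*(e) If $c<c^*$, then $U(0)=-\gamma\in(0,1/2)$.*

*(f) If $c\ge c^*$, then $U(0)=0$, and $U$ is strictly convex on $[0,\beta]$ with $U'\le1/2$. There is $s_0\in[0,\beta)$ with $U'(s_0)=\Delta$, and $\gamma=\Delta s_0-U(s_0)$. This number is zero if $c=c^*$ and positive if $c>c^*$.*

*Proof.* **Construction.** If $c<c^*$, take $k=\kappa$ and take $a\in(0,\kappa^2]$ from (3). If $c\ge c^*$, take $a=0$ and take $k\ge\kappa$ from (3). With $A=c/(1-a)$, both choices give

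$$A\big(B(k)-aE(k)\big)=c-1.\tag{4}$$

Put

$$s(x)=A(x-a/x),\qquad y_0=2A\sqrt a,\qquad\beta=s(k).$$

Note that $s(1)=c$. If $a>0$, then $s$ maps $\{\operatorname{Re}x>0\}$ conformally onto $\mathbb C\setminus\Gamma$, and $\operatorname{Re}s>0$ exactly when $|x|>\sqrt a$. If $a=0$, the image is the right half-plane.

Extend $W=W_k$ to $\mathbb C\setminus([-1,-k]\cup[k,1])$ by the principal square root. The function $Ws'$ is even, so it has an odd primitive $\Psi$ near $0$, with a simple pole there if $a>0$. The boundary values of $W$ on the cuts are imaginary. Hence $\operatorname{Re}\Psi$ continues to a single-valued function, which is constant on each cut. It vanishes on the imaginary axis, where $Ws'$ is real. Define

$$U(s(x))=\tfrac12\operatorname{Re}\big(s(x)-\Psi(x)\big),\qquad\operatorname{Re}x>0.$$

Set $U=0$ on $\Gamma$. If $a=0$, set $U=\ell$ on the left half-plane. Then $U$ is continuous, is symmetric about the real axis, and satisfies (d). At the point $s(x)$,

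$$\frac{\partial U}{\partial\operatorname{Re}s}=\frac{1-\operatorname{Re}W(x)}2,\qquad\frac{\partial U}{\partial\operatorname{Im}s}=\frac{\operatorname{Im}W(x)}2.\tag{5}$$

Thus $|\nabla U|\le C(1+|s-c|^{-1/2})$, which gives (a).

**Behavior off the real axis.** As $x\to\infty$, we have $W=1+O(x^{-2})$. So $\operatorname{Re}(s-\Psi)$ has a limit, and its values on the imaginary axis show that the limit is zero. If $a>0$, then $\Psi=\kappa s+O(x)$ as $x\to0$. Since $(1-\kappa)/2=\Delta$, we obtain $U-\ell\to0$ as $|s|\to\infty$.

The identity $W^2=1+(1-k^2)/(x^2-1)$ shows that $\operatorname{Im}W<0$ in the open first quadrant. By (5), $U$ is nonincreasing in $|\operatorname{Im}s|$ along vertical lines. This proves (b). When $a>0$, the decrease from $0$ to $iy_0$ is strict, so $U(0)>0$.

**Superharmonicity.** By the same sign, the normal derivative of $U$ jumps downwards across $[\beta,c]$. Next, $W(i\eta)$ is increasing in $\eta>0$. If $a>0$, the right and left sides of a point $iy$ with $y>y_0$ correspond to $x=i\eta$ and $x=ia/\eta$, where $\eta>\sqrt a$. By (5), the normal derivative jumps downwards across $\Gamma$ as well. If $a=0$, the left derivative is $\Delta$ and the right derivative is at most $(1-k)/2\le\Delta$. The endpoints of the slits contribute nothing to the distributional Laplacian, by the gradient bound. Hence this Laplacian is nonpositive.

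**Behavior on the real axis.** The odd primitive of $W(x)/x^2$ is $-W(x)/x+\int_0^xW'(v)v^{-1}dv$. Its value at $k$ is

$$-(1-k^2)\int_0^{\pi/2}(1-k^2\sin^2\vartheta)^{-3/2}\,d\vartheta=-E(k).$$

By (4), therefore, $\Psi(k)=c-1$, and $U=L$ on $[\beta,c]$. For $0<x<k$,

$$U(s(x))=L(s(x))+\frac12\int_x^kW(v)s'(v)\,dv\ \ge\ L(s(x)).\tag{6}$$

If $a=0$ and $s<0$, then $U(s)=\Delta s\ge L(s)$ because $c>1$. Together with (5), this gives (c). We also get $L(\beta)=U(\beta)>0$, so $\beta>c-1$.

Taking $x=\sqrt a$ in (6) gives (e), since $0<U(0)<U(c)=1/2$. Finally, if $a=0$, then $U'(s)=(1-W(s/c))/2$ increases strictly from $(1-k)/2\leq\Delta$ to $1/2$ on $[0,\beta]$. Integrating $\Delta-U'=(W-\kappa)/2$ from $0$ to $s_0$ gives (f). □

### A.2 A stability inequality

**Lemma 2.** *Let $|\tau-cT|\le1$. Suppose that $h_0,h_1\in\mathcal H$, $h_0\neq0$, and*

$$|h_1(t)-h_0(t)|\le T^2e^{(t-T)/2}h_0(\tau)\qquad\text{for }0\le t\le\min(\tau,\,T-5\log T).$$

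*Then, uniformly over such pairs,*

$$\sup_{[0,\tau]}|h_1-h_0|\le n^{\gamma+o(1)}h_0(\tau).$$

*If $c<c^*$, the factor $n^{o(1)}$ may be replaced by $CT^2$ for large $n$.*

*Proof.* Normalize $h_0(\tau)=1$ and put $M=h_1(\tau)$. When $\gamma\ge0$, monotonicity shows that it suffices to prove $M\le n^{\gamma+o(1)}$.

If $c\le c_*$ and $c<1$, the conclusion follows directly from the hypothesis. If $\Delta\ge1/2$ and $c\ge1$, take $t_1=T-5\log T$. Then $h_1(t_1)\le2$, so $M\le2e^{\Delta(\tau-t_1)}$, as required.

It remains to treat $\Delta<1/2$ and $c>c_*$. Put $S=\tau/c=T+O(1)$ and write

$$f(s)=(h_1-h_0)(\tau-Ss)=\int_{[0,\Delta]}e^{-S\theta s}(\sigma_1-\sigma_0)(d\theta),$$

where $\sigma_0,\sigma_1\ge0$ have masses $1$ and $M$. Since $\beta\geq0$ and $c-\beta<1$, the hypothesis gives

$$|f(s)|\le CT^2e^{-SL(s)},\qquad s\in[\beta,c].\tag{7}$$

**Case $c<c^*$.** We have $|f|\le(1+M)e^{-S\ell}$ on $\mathbb C$. By Lemma 1, the function $\log|f|+SU$ is bounded above and is subharmonic off $\Gamma\cup[\beta,c]$. The maximum principle and (7) yield

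$$|f|\le(CT^2+1+M)e^{-SU}.$$

On $[0,c]$ we have $U\ge-\gamma>0$. Evaluating at $0$, where $f(0)=M-1$, gives $M\le2$ for large $n$. The claim follows.

**Case $c\ge c^*$.** We construct a nonnegative decreasing function of $\theta$ whose integral against $\sigma_1-\sigma_0$ is controlled by (7).

*Step 1: an auxiliary holomorphic function.* Here $a=0$. Let $\Phi(s)=(s-\Psi(s/c))/2$, off the two cuts $\pm[\beta,c]$. Its real part is odd, equals $U$ on the right half-plane, and is $O(1/|s|)$ at infinity. Its periods around the two cuts are imaginary and opposite. We can therefore choose $N=S/2+O(1)$ so that $R=e^{N\Phi}$ is single-valued.

The function $R$ is bounded and satisfies $R(\bar s)=\overline{R(s)}$ and $|R(\infty)|=1$. Its boundary values have modulus $e^{NL}$ on the right cut and at most $1$ on the left cut. Put

$$\rho(s)=\frac1\pi\operatorname{Im}R(s+i0),\qquad H(z)=\int_\beta^c\frac{\rho(s)}{s-z}\,ds.$$

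By Cauchy's formula, $R-H$ equals $R(\infty)$ plus the analogous integral over the left cut. Hence $|R-H|\le C$ on $\{\operatorname{Re}z\ge0\}$ and on $\{|z|=S\}$.

On that circle $|R|\le C$. As $H(\infty)=0$, it follows that $|H(z)|\le CS/|z|$ for $|z|\ge S$. Also, for fixed $r\in[0,\beta)$, Lemma 1(b) gives $|H(r+iy)|\le Ce^{NU(r)}$. For fixed $r\in(0,\beta)$, Lemma 1(a) gives the reverse inequality, up to a constant, when $|y|\le S^{-2}$ and $n$ is large.

*Step 2: the test function.* Define

$$P(\theta)=\int_\beta^ce^{-S\theta s/2}\rho(s)\,ds,\qquad\Pi(\theta)=\int_\theta^\infty P(v)^2\,dv.$$

For $\operatorname{Re}z<\beta$, we have $\int_0^\infty P(\theta)e^{S\theta z/2}d\theta=2H(z)/S$. Plancherel's theorem and Step 1 give

$$I(r):=\int_0^\infty P(\theta)^2e^{S\theta r}d\theta=\frac1{\pi S}\int_{\mathbb R}|H(r+iy)|^2dy=e^{S(U(r)+o(1))}\tag{8}$$

for fixed $r\in(0,\beta)$. They also give $I(0)\le C$.

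Since $|\rho|\le Ce^{SL/2}$ and $L$ is affine, (7) implies

$$\Big|\int\Pi\,d(\sigma_1-\sigma_0)\Big|=\Big|\int_\beta^c\!\!\int_\beta^c\frac{2\rho(s)\rho(s')}{S(s+s')}\,f\Big(\frac{s+s'}2\Big)ds\,ds'\Big|\le CT^2.$$

As $\Pi$ is nonnegative and decreasing, we conclude that

$$M\,\Pi(\Delta)\le\Pi(0)+CT^2\le CT^2.\tag{9}$$

*Step 3: a lower bound on $\Pi(\Delta)$.* We use the exponential tilting argument familiar from large deviations. Fix $s_0<r<r'<\beta$ and put $\theta'=U'(r')>\Delta$. The contributions of $[0,\Delta]$ and $[\theta',\infty)$ to $I(r)$ are at most

$$e^{S\Delta(r-s_0)}I(s_0)\qquad\text{and}\qquad e^{-S\theta'(r'-r)}I(r'),$$

respectively. By (8) and the strict convexity of $U$, both are $o(I(r))$. Hence $\Pi(\Delta)\ge\frac12e^{-S\theta'r}I(r)$ for large $n$. Letting $r,r'\downarrow s_0$, we get

$$\liminf_{n\to\infty}S^{-1}\log\Pi(\Delta)\ge U(s_0)-\Delta s_0=-\gamma.$$

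The function $\Pi$ does not depend on $h_0$ or $h_1$. So (9) gives $M\le n^{\gamma+o(1)}$ uniformly. □

### A.3 Least favorable pairs

Put $J=[-\log(2T),\,T+\log T]$.

**Lemma 3.** *Let $|\tau-cT|\le1$ and fix $p>0$. For large $n$, there are $h_0,h_1\in\mathcal H$ such that $h=h_1-h_0$ satisfies*

$$|h(t)|+|h'(t)|\le T^{-p}e^{(t-T)/2}\ \text{ on }J,\qquad h_0(\tau)\le1,\qquad h(\tau)\ge T^{-C}n^\gamma.$$

*Here $C$ may also depend on $p$.*

*Proof.* If $\Delta\ge1/2$, take $h_0=0$ and $h_1(t)=T^{-p-\Delta}e^{\theta(t-T)}$, with $\theta=1/2$ for $c\le1$ and $\theta=\Delta$ for $c>1$.

Suppose that $\Delta<1/2$. For $c\ge c_*$, take $U$ from Lemma 1. For $c<c_*$, take the potential belonging to $c_*$ and add $(c_*-c)/2$. In every case, $U$ is superharmonic, satisfies Lemma 1(a), dominates $\ell$ on $\mathbb C$, and dominates $L$ on $(-\infty,c]$. Moreover, $U(0)=-\gamma$ if $c\le c^*$. Put

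$$S'=\frac{\tau+\log(2T)}c,\qquad S=S'-\frac6\Delta.$$

Both are $T+O(\log T)$.

*Step 1: a smooth candidate.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define

$$\begin{array}{llll}g=0,&F_0(s)=e^{S\gamma}\chi(S^2|s|),&\omega(s)=s,&\text{if }c\le c^*;\\[4pt]g(s)=e^{S(\gamma-\Delta s)},\quad&F_0(s)=g(s)\,\chi\big(S(\operatorname{Re}s-s_0)\big),\quad&\omega(s)=1,\quad&\text{if }c>c^*.\end{array}$$

The function $\psi=\bar\partial F_0/\omega$ is smooth and is supported in a vertical strip of width at most $2$. We claim that

$$|F_0(s)|\le Ce^{-SL(\operatorname{Re}s)},\qquad|F_0-g|\le1,\qquad|\psi|\le CS^4e^{-SU}.\tag{10}$$

For $c\le c^*$, this follows from $\gamma=-U(0)\le\min(0,-L(0))$ and Lemma 1(a). For $c>c^*$, Lemma 1(f) gives

$$|g(s)|=\exp\big\{-S\big(U(s_0)+\Delta(\operatorname{Re}s-s_0)\big)\big\}.$$

The first bound then follows from $U(s_0)\ge L(s_0)$ and $\Delta<1/2$. The second follows from $U(s_0)\ge0$. The third holds because $U(s)\le U(\operatorname{Re}s)\le U(s_0)+1/(2S)$ on the support of $\psi$.

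*Step 2: an entire function.* Apply Hörmander's estimate with $\varphi=-2SU+\log(1+|s|^2)$. We obtain a solution $v$ of $\bar\partial v=\psi$, smooth by ellipticity, with

$$\int|v|^2e^{2SU}(1+|s|^2)^{-3}\le CS^8.$$

The function $F=F_0-\omega v$ is entire. On a disc of radius $S^{-2}$, the function $SU$ varies by at most $C$. By Cauchy–Schwarz, the average of $|\omega v|$ over such a disc centered at $s$ is at most $S^C(1+|s|)^4e^{-SU(s)}$.

Apply the mean value property to $F$ and to $F-g$, use (10), and then use Cauchy's estimate for $F'$. This gives

$$|F(s)|+|F'(s)|\le S^Ce^{-SL(s)},\qquad s\in[c-2,c],\tag{11}$$

$$|F(s)-g(s)|\le S^C(1+|s|)^4e^{-S\ell(s)},\qquad s\in\mathbb C.\tag{12}$$

Furthermore, $\operatorname{Re}F(0)\ge e^{S\gamma}/2$ for large $n$. For $c\le c^*$ this holds because $\omega(0)=0$. For $c>c^*$ it follows from (12) and $\gamma>0$.

*Step 3: the mixing measures.* Let $\Lambda(s)=((1-e^{-s})/s)^6$, the Laplace transform of a probability density on $[0,6]$. By (12),

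$$|(F-g)\Lambda|\le S^C(1+|s|)^{-2}e^{-S'\ell(s)}.$$

By the Paley–Wiener theorem, $(F-g)\Lambda$ is the Laplace transform of a function supported on $[0,S'\Delta]$ and bounded by $S^C$. Also, $g\Lambda$ is the Laplace transform of a nonnegative function supported on $[S\Delta,S'\Delta]$. Thus, for real $s$,

$$f(s):=\Lambda(s)\operatorname{Re}F(s)=\int_{[0,\Delta]}e^{-S'\theta s}\sigma(d\theta),$$

where $\sigma$ is a real measure whose negative part has mass at most $S^C$. Define

$$h_1(t)=T^{-C'}\int e^{\theta(t-\tau)}\sigma^+(d\theta),\qquad h_0(t)=T^{-C'}\int e^{\theta(t-\tau)}\sigma^-(d\theta).$$

Then $h(t)=T^{-C'}f(s)$ with $s=(\tau-t)/S'$. For $t\in J$, we have $s\in[c-2,c]$ and $SL(s)=(T-t)/2+O(\log T)$. By (11) and the bound on $F(0)$, all three claims hold for a large enough constant $C'$. □

## B Proofs of the main results

### B.1 Proof of Proposition 1

We have $\hat Q_n(G(t))=\phi(\hat Z_n(t))$, and $\phi$ is strictly increasing. Hence $Q\in\mathcal C_n(\varrho)$ exactly when $D_n\le\varrho$.

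Let $V_{(1)}\le\dots\le V_{(n)}$ be the order statistics of the uniform variables $1-G(Z_i)$. Binomial Chernoff bounds and a union bound show that, with probability tending to one,

$$\max_{1\le j\le n}\Big|\sqrt{nV_{(j)}}-\sqrt j\Big|\le C\sqrt T\qquad\text{and}\qquad\max_iZ_i\le T+\log T.\tag{13}$$

We work on this event. For $t\ge0$, we have $e^{-t}/2\le1-G(t)\le e^{-t}$. Also, $1-G(\hat Z_n(t))=V_{(j)}$ for some $j$ within $1$ of $n(1-G(t))$. For $0\le t\le T-\frac32\log T$, it follows that

$$\Big|\log\frac{1-G(\hat Z_n(t))}{1-G(t)}\Big|\le\frac{Cw(t)}{\sqrt T}=o(1).$$

The hazard rate of $G$ is bounded below on the part of its support in $[-1,\infty)$. Therefore $|\hat Z_n(t)-t|\le Cw(t)/\sqrt T$.

For the remaining $t\le T$, monotonicity and (13) give $|\hat Z_n(t)-t|\le3\log T$, while $w(t)\ge T^{1/4}$. Thus $D_n\to0$ in probability. □

### B.2 Proof of Proposition 2

Take any two members $\phi_0,\phi_1$ of $\mathcal C_n(\varrho)$. On $[0,T-4\log T]$ we have $w\le1/T$ and $\phi_1(t-w(t))\le\phi_0(t+w(t))$. The same holds with the indices exchanged. By (2),

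$$|\phi_1(t)-\phi_0(t)|\le Cw(t)\big(\phi_0'(t)+\phi_1'(t)\big).\tag{14}$$

Define

$$h_i(t)=e^{-\underline\xi t}\big(\phi_i(t+1)-\phi_i(t)\big)=\int e^{(\xi-\underline\xi)t}q_\xi(1)\,\mu_i(d\xi).$$

Then $h_i\in\mathcal H$ and $\phi_i'(t)\le e^{\underline\xi t}h_i(t)\le C\phi_i'(t)$.

By (14), $|h_1-h_0|\le Cw\,(h_0+h_1)$ on $[0,T-5\log T]$. Since $w\le1/T$ there, this gives $h_1\le2h_0$ and $|h_1-h_0|\le Cwh_0$ for large $n$. Lemma 2 therefore applies with $\tau=G^{-1}(u_n)$.

Let $t_0$ be the fractional part of $\tau$. Summing unit increments and using (14) at $t_0$, we find

$$|\phi_1(\tau)-\phi_0(\tau)|\le CTn^{-1/2}h_0(\tau)+\tau e^{\underline\xi\tau}\sup_{[0,\tau]}|h_1-h_0|\le n^{\gamma+o(1)}e^{\underline\xi\tau}h_0(\tau).$$

The last step uses $\gamma>-1/2$. When $c<c^*$, the factor $n^{o(1)}$ is at most $CT^3$.

Finally, (2) gives $e^{\underline\xi\tau}h_0(\tau)\le C\phi_0'(\tau-1)\le C\phi_0(\tau)$. Divide by $\phi_0(\tau)$ and take the supremum over pairs. □

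### B.3 Proof of Proposition 3

We first convert closeness of quantile functions into closeness of samples.

**Lemma 4.** *Let $\phi_0,\phi_1$ be smooth functions on $\mathbb R$, depending on $n$, with positive derivatives and $\phi_0(0)=\phi_1(0)$. Suppose that $\phi_0$ satisfies (2) and that*

$$|\phi_1-\phi_0|+|\phi_1'-\phi_0'|\le\delta\,\phi_0'\ \text{ on }J,\qquad\text{where }\delta(t)=T^{-2}e^{(t-T)/2}.$$

*Then, for $Z\sim G$, the total variation distance between the $n$-sample laws of $\phi_0(Z)$ and $\phi_1(Z)$ tends to zero.*

*Proof.* On $J$ we have $\delta\le T^{-3/2}$. By (2), the function $\zeta=\phi_0^{-1}\circ\phi_1$ is defined on $J$ and satisfies

$$|\zeta(t)-t|+|\zeta'(t)-1|\le C\delta(t).$$

Let $J'=J\cap\operatorname{supp}G$. Since $\zeta(0)=0$, the function $\zeta$ maps $J'$ into $\operatorname{supp}G$. Both laws give mass $O(1/(nT))$ to the complement of $\phi_1(J')$.

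On $\phi_1(J')$, use the coordinate $t=\phi_1^{-1}(x)$. The two densities become $G'(t)$ and $G'(\zeta(t))\zeta'(t)$. Within distance $1$ of $J$, we have $|(\log G')'|\le CT$ on the support of $G$. The ratio of the densities is therefore $1+O(T\delta(t))$. Since $G'(t)\le e^{-t}$, the squared Hellinger distance is at most

$$\frac C{nT}+CT^2\int_J\delta(t)^2e^{-t}\,dt\le\frac C{nT}.$$

Squared Hellinger distance is subadditive over products, which proves the claim. □

Now take $h_0,h_1$ from Lemma 3, with $\tau=G^{-1}(u_n)$ and $p=\underline\xi+3$. Let $\nu_0,\nu_1$ be their measures, and put

$$\phi_i(t)=q_{\underline\xi}(t)+e^{\underline\xi t}h_i(t)-h_i(0)=q_{\underline\xi}(t)+\int(\underline\xi+\theta)\,q_{\underline\xi+\theta}(t)\,\nu_i(d\theta).$$

Both functions belong to the model, vanish at $0$, and satisfy $\phi_i'(t)\ge e^{\underline\xi t}$. Their difference is $e^{\underline\xi t}h(t)-h(0)$. For $t\in J$,

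$$|h(0)|\le T^{-p}n^{-1/2}\le T^{-p}(2T)^{\underline\xi+1/2}e^{\underline\xi t}e^{(t-T)/2}.$$

Together with the bound on $h$ and $h'$, this verifies the hypothesis of Lemma 4. Finally, since $\gamma>-1/2$,

$$\phi_0(\tau)\le(\tau+1)e^{\underline\xi\tau},\qquad\phi_1(\tau)-\phi_0(\tau)\ge T^{-C}n^\gamma e^{\underline\xi\tau}.$$

This proves the bound on the ratio. The statement about intervals follows from a union bound. □

### B.4 Proof of Proposition 4

The span of $\{e^{\theta t}:0\le\theta\le\Delta/2\}$ is uniformly dense in the continuous functions on any compact interval. Indeed, divided differences in $\theta$ approximate every monomial.

Since $c>1$, the intervals $J$ and $[\tau-1,\tau]$ are disjoint for large $n$. We can thus choose a function $r$ in the span with $|r|\le1/n$ on $J$ and with $r$ as large as we wish on $[\tau-1,\tau]$. Put

$$\phi_0=q_{\underline\xi},\qquad\phi_1(t)=\int_0^te^{\underline\xi v}\big(1+r(v)^2\big)\,dv.$$

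Then $\phi_1$ is an increasing finite signed mixture with shapes in $[\underline\xi,\overline\xi]$, and $\phi_1(\tau)/\phi_0(\tau)$ is as large as we wish. On $J$, the left-hand side in Lemma 4 is at most $n^{-2}T^C\phi_0'$, so that lemma applies. □

### B.5 Proof of Proposition 5

In this proof, $\mathcal H$, $\gamma$ and $c^*$ refer to the width $\Delta'=\Delta/\overline\xi<1$. Put $Y=(\log X)/\underline\xi$ and $\theta=1-\underline\xi/\xi$. The possible survival functions of $Y$ are exactly

$$\bar F(y)=e^{-y}h(y),\quad y\geq0,\qquad\text{with }h\in\mathcal H,\ h(0)=1.$$

Their hazard rates lie in $[1-\Delta',1]$. Relative consistency for a quantile of $X$ is the same as additive consistency for the corresponding quantile of $Y$.

**Case $c<c^*$.** Let $\bar F_n$ be the empirical survival function. The uniform order statistic bound in (13) implies that

$$\sup_y\Big|\sqrt{\bar F_n(y)}-\sqrt{\bar F(y)}\Big|\le\frac T{\sqrt n}$$

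with probability tending to one, uniformly over $\mathcal D$. Estimate the quantile by that of any member of $\mathcal D$ satisfying this inequality.

Take two such members, with upper $n^{-c}$-quantiles $z_0\ge z_1$, and put $d=z_0-cT$. Then $d\geq0$ and $h_1(z_0)\le h_0(z_0)=e^d$. For $0\le y\le z_0$,

$$|h_1(y)-h_0(y)|\le2Te^{(y-T)/2}\Big(\sqrt{h_0(y)}+\sqrt{h_1(y)}\Big)\le4Te^{(y-d-T)/2}h_0(z_0).$$

Apply Lemma 2 to $h_0(\cdot+d)$ and $h_1(\cdot+d)$, with $\tau=cT$. Since $\gamma<0$, it gives $n^c\bar F_1(z_0)\to1$ uniformly. The lower bound on the hazard rate then gives $z_0-z_1\to0$ uniformly.

**Case $c>c^*$.** Take $h_0,h_1$ from Lemma 3, with $\tau=cT$ and $p=2$. Since $h_i(0)\le2$, the survival functions

$$\bar F_i(y)=e^{-y}\Big(1+\frac{h_i(y)-h_i(0)}2\Big)$$

belong to the model. Their densities are at least $(1-\Delta')e^{-y}$. On $[0,T+\log T]$, the densities differ by at most $CT^{-2}e^{-y}e^{(y-T)/2}$. Because $c>1$ and $h_0(cT)\le1$, both laws give mass $O(1/(nT))$ to $(T+\log T,\infty)$. Their squared Hellinger distance is therefore $o(1/n)$.

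On the other hand, $\bar F_0(cT)\le2n^{-c}$ and $\bar F_1(cT)\ge n^{-c+\gamma+o(1)}$. By the bounds on the hazard rates, the two upper $n^{-c}$-quantiles differ by at least $(\gamma+o(1))T$. Since $\gamma>0$, no estimator is consistent under both sequences. □
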